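# Adaptive Control with Unknown Actuator Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control is meant for plants whose model is unknown, but its guarantees deteriorate quickly when the strength of the actuators is only roughly known. We determine how much of this deterioration is necessary. Let $x_{t+1}=Ax_t+Bu_t+w_t$ be an unknown fully actuated system in $\mathbb R^d$, with $\|A\|\le a$ and the singular values of $B$ in $[1/R,1]$. The best bounds we know of place the optimal worst-case $\ell_2$-gain between $2^{\Omega(d)}$ and $(adR)^{O(d)}$. We show that it is

$$2^{\Theta\left(d\log a+\sqrt{d\log a\,\log R}\right)}$$

for all $d\ge1$, $a\ge2$ and $R\ge1$, and that the same holds for every $\ell_p$-gain. The dependence on $R$ is therefore subpolynomial, but not polylogarithmic. For disturbances of known size we also find the leading constant in the exponent of the optimal peak state. Our controller adapts a dose-escalation rule from safe best arm identification, and it extends to controllable systems with fewer inputs than states.

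## 1 INTRODUCTION

Suppose an engineer must take over an unstable machine through actuators that have never been calibrated. A unit command might move the machine by a metre or by a micron, and the answer may differ between directions. If she starts with weak commands, their effect is lost among the disturbances, and the machine drifts away while she learns nothing. If she starts with commands large enough to move the weakest conceivable actuator, a strong actuator will throw the machine much farther than the instability would have. She has to raise her commands at some intermediate pace.

This is a problem of *worst-case adaptive control*. A single controller must serve every plant in a given class, and it is judged by how much it lets disturbances be amplified. For $d$-dimensional fully actuated plants, the amplification must be exponential in $d$ (Chen and Hazan, 2021; Ghai et al., 2022). It can be kept below $(adR)^{O(d)}$, where $a$ bounds the open-loop dynamics and $R$ is the range of possible actuator strengths (Ghai et al., 2022). The lower bound does not involve $R$, while the upper bound raises it to a power of order $d$. As far as we know, the true dependence on $R$ has been open even for $d=1$.

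Our solution starts from an idea of Wang, Wagenmaker and Jamieson (2022) on dosing trials. In their linear model, a dose $u$ has toxicity $\mu u$, which is observed with noise. Their algorithm always gives the largest dose that its current confidence interval certifies as safe. A larger dose measures $\mu$ more precisely, which certifies a still larger dose. Their tolerance halves in each epoch, so a small dose grows by a factor of about $2^\ell$ in epoch $\ell$ and crosses a range $R$ in about $\sqrt{2\log R}$ epochs. This leaves a lower-order term of the form $2^{O(\sqrt{\log R})}$ in their sample complexity.

We show that for an unstable plant, where every step of delay costs a constant factor, this function is the true answer. We first treat disturbances of known size, for which we give a multivariate escalation rule and find the exact leading exponent of the peak state. We then treat disturbances of unknown size, and determine the logarithm of the optimal gain up to an absolute constant factor.

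## 2 RELATED WORK

**Worst-Case Adaptive Control.** Asymptotic stabilization without knowledge of the input gain goes back to Nussbaum (1983) and Mårtensson (1985). Megretski and Rantzer (2003) and Vinnicombe (2004) bound the achievable $\ell_2$-gain for uncertain scalar systems, and Rantzer (2021) treats finite sets of models.

The work closest to ours is that of Ghai et al. (2022), who study the same class of fully actuated plants. In our normalization their gain is $(adR)^{O(d)}$. They build on Chen and Hazan (2021), who identify a controllable system using exponentially growing inputs. Both methods size each test input so that it dominates the current state even if the actuator is as weak as possible, so each test can multiply the state by a power of $R$. We instead size each test by what the data certify. This replaces $d\log R$ in the exponent by $\sqrt{d\log a\log R}$, and we also remove the term $d\log d$. The controller of Ghai et al. additionally tolerates model misspecification beyond the small-gain margin, which we do not claim for ours.

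We borrow three devices from this literature. The $a^d$ lower bound and the impulse experiment of Appendix D follow Chen and Hazan. Restarting when a disturbance budget is falsified follows Cusumano and Poolla (1988) and Ghai et al.

**Safe Exploration.** The escalation rule and its accelerating schedule come from Wang et al. (2022), where each coordinate is a separate static problem. Here the coordinates are coupled through an unknown matrix, and every test leaves a trace that unknown dynamics then amplify. Amani et al. (2019) certify actions through a least-squares ellipsoid, and Usmanova et al. (2024) limit optimization steps by a certified margin. Schiffer and Sellke (2025) amplify a weak signal geometrically in incentivized exploration.

**Identification Tools.** Counting informative observations by the growth of a determinant is standard in linear bandits and adaptive control (Abbasi-Yadkori and Szepesvári, 2011). Filtering a command so that it does not excite the modes of a plant is known as input shaping (Singer and Seering, 1990). We use a version in which the filter is learned.

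## 3 PRELIMINARIES

**Notation.** Logarithms have base 2 unless marked. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|z\|_V=(z^\top Vz)^{1/2}$. For a sequence of vectors and $p\in[1,\infty]$, $\|x\|_p$ is the $\ell_p$ norm of $(|x_t|)_{t\ge0}$. Constants in $O(\cdot)$ are absolute unless we say otherwise.

**Problem Setting.** The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$

with state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^m$ and an arbitrary disturbance sequence $w$. Except in Section 7 we take $m=d$. For $a\ge2$ and $R\ge1$, let $\mathcal S(d,a,R)$ be the set of pairs $(A,B)$ such that $\|A\|\le a$ and all singular values of $B$ lie in $[1/R,1]$. Throughout,

$$L:=\sqrt{d\,\log a\,\log R}.$$

**Controller Classes.** A controller $\mathcal K$ is a deterministic rule that chooses $u_t$ from $x_0,\dots,x_t$. It does not observe $A$, $B$ or $w$. We use two measures of performance.

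**Definition 1 (Peak).** $\Gamma(\mathcal K,A,B)$ is the supremum of $\|x\|_\infty$ over disturbances with $\|w\|_\infty\le1$.

**Definition 2 (Gain).** $\gamma_p(\mathcal K,A,B)$ is the least $\gamma$ such that $\|x\|_p\le\gamma\|w\|_p$ for every $w\in\ell_p$.

We write $\Gamma^*$ and $\gamma_p^*$ for the infimum over controllers of the worst case over $\mathcal S(d,a,R)$. Since $Bu_t=x_{t+1}-Ax_t-w_t$, both measures also bound the actuation that reaches the plant. We do not charge for the raw command $u_t$, which may have to be of order $R$ even when the model is known.

## 4 LOWER BOUND

We begin with the limits of what any controller can do. The part of the bound that involves $R$ holds even for a stronger controller, which is told $A$.

**Theorem 1.** *For every $p\in[1,\infty]$ we have $\Gamma^*\ge a^d$ and $\gamma_p^*\ge a^d$. If $R\ge2$, then also*

$$\Gamma^*\ge\frac{2^L}{13a^2},\qquad \gamma_p^*\ge\frac{2^L}{13a^2L}.$$

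*The last two bounds hold even if the controller knows that $A=aI$.*

The term $a^d$ is the familiar cost of not knowing $A$. The term $2^L$ is the cost of not knowing the actuators. A controller with peak $H$ can enlarge the volume spanned by its past inputs by a factor of only $O(H)$ per step, since otherwise some plant consistent with the data would overshoot. It must enlarge this volume by $R^d$ before it is sure to act on the direction in which the state is escaping. This takes about $d\log R/\log H$ steps, whereas the state reaches $H$ in about $\log H/\log a$ steps. The two times agree when $\log H=L$. The proof is in Appendix B.

## 5 BOUNDED DISTURBANCES

Write $z_t=(x_t,u_t)$. The controller maintains a least-squares estimate and an error certificate:

$$V_t=I+\sum_{s<t}z_sz_s^\top,\qquad [\widehat A_t\ \ \widehat B_t]=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)V_t^{-1},$$

$$\omega_t(u)=\beta_t\,\|(0,u)\|_{V_t^{-1}},\qquad \beta_t=\sqrt{a^2+1+t}.$$

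When $\|w\|_\infty\le1$, the response $|Bu|$ is at most $|\widehat B_tu|+\omega_t(u)$. Algorithm 1 looks for a direction in which $B$ is not yet known to relative accuracy $\eta$. In that direction it applies the largest input whose response is certified to be at most a threshold $c_t$. We call this input a *probe*.

> **Algorithm 1: ESCALATE$(\eta)$**, for $0<\eta\le1/2$ and $m\le d$.
>
> For $t=0,1,2,\dots$:
> 1. If $\omega_t(u)\le\eta|\widehat B_tu|$ for all $u$, stop at time $\tau=t$. Return an $m\times m$ matrix $P$ such that $\widehat B_\tau P$ has orthonormal columns. If $m=d$, take $P=\widehat B_\tau^{-1}$.
> 2. Otherwise choose $u$ with $\omega_t(u)>\eta|\widehat B_tu|$.
> 3. Scale $u$ so that $|\widehat B_tu|+\omega_t(u)=c_t$, where $c_t:=2\beta_ta^t/\eta$.
> 4. Apply $u_t=\pm u$, with the sign chosen so that $(x_t,0)^\top V_t^{-1}(0,u_t)\ge0$.

Steps 1 and 2 compare two quadratic forms, so they amount to one eigenvalue computation. The threshold grows at essentially the rate of the instability. Early probes must be small because their traces will be amplified for longest.

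Once the actuators are calibrated, a short experiment identifies $A$.

> **Algorithm 2: STABILIZE.**
> 1. Run ESCALATE with $\eta=1/(18a\cdot6^d)$. From then on, apply inputs of the form $u=Pv$.
> 2. Relabel the current state as $x_0$. Put $H_i=(8a)^i\max\{|x_0|,1/\eta\}$.
> 3. For $i=1,\dots,d$, apply $v_{i-1}=H_iy_i$, where $y_i$ is a unit vector orthogonal to $x_1,\dots,x_{i-1}$. Then apply $v_d=0$.
> 4. Define $\widetilde A$ by $\widetilde Ax_i=x_{i+1}-v_i$ for $1\le i\le d$. Apply $v_t=-\widetilde Ax_t$ forever.

### 5.1 Peak Bounds

Algorithm 2 does not use the value of $R$.

**Theorem 2.** *For every $R\ge1$ and every $(A,B)\in\mathcal S(d,a,R)$, the peak $\Gamma$ of Algorithm 2 satisfies*

$$\log\Gamma\le\sqrt2\,L+O\big(d\log a+\log\log 4R\big).$$

The leading term exceeds that of Theorem 1 by a factor $\sqrt2$. For scalar plants this is exactly the price of not knowing $R$, so the accelerating schedule is optimal there.

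**Proposition 1.** *Let $d=1$ and $A=a$. Suppose that one controller satisfies $\log\Gamma(\mathcal K,a,1/R)\le cL+c'$ for all $R\ge1$, with constants $c,c'\ge0$. Then $c\ge\sqrt2$.*

A controller that knows $R$ can use large probes from the start, provided that it erases their traces. This attains the constant of Theorem 1.

**Theorem 3.** *Fix $d\ge1$ and $a\ge2$. As $R\to\infty$,*

$$\log\Gamma^*=L+O_{d,a}\big(L^{2/3}\big).$$

### 5.2 Proof Sketch

The certificate guarantees $|Bu_t|\le c_t$. Up to lower-order factors, the state after $n$ probes is therefore at most $a^n$ and the inputs are at most $Ra^n$. Hence $\det V_n$ is at most about $a^{4dn}R^{2d}$.

On the other hand, each probe is scaled up to its threshold in a poorly known direction, so the probe at time $t$ multiplies $\det V_t$ by at least $a^{2t}$. Thus $\det V_n\ge a^{n(n-1)}$. Comparing the two bounds gives $n\le\sqrt{2d\log_aR}+O(d)$, which is to say $a^n\le 2^{\sqrt2L}a^{O(d)}$. Regressing jointly on states and inputs is essential, because it means that a probe never has to dominate the unknown term $Ax_t$.

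For Theorem 3, note that a probe filtered through the characteristic polynomial of $A$ leaves no trace once the filter has run out, whatever $B$ is. We use any polynomial that is consistent with the data and repair the damage when it fails. A second determinant argument shows that failures are rare. Appendix A contains the proofs.

## 6 ARBITRARY DISTURBANCES

A gain bound must hold for disturbances of every size. A large disturbance can hide the response to a probe and so invalidate the certificate. However, the certificate fails only in proportion to the disturbance: if $w$ is $W$ times larger than assumed, a probe exceeds its threshold by a factor of at most $W$. Such an overshoot is compatible with a finite gain.

### 6.1 Algorithm Description

**Guards.** Lemma 5 supplies a number $\bar\Gamma$, depending only on $d,a,R$, that bounds the states, thresholds and commands of Algorithm 2 under unit disturbances. The *guarded* controller follows Algorithm 2 until a step calls for $c_t>\bar\Gamma$, calls for $|v_t|>\bar\Gamma$, or is undefined. After that it applies zero inputs.

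**Budgets.** To run the guarded controller with *budget* $q>0$, feed it the states $x_t/q$ and multiply the inputs it chooses by $q$.

> **Algorithm 3: RESTART$(p)$.**
> 1. Apply zero inputs until the first time $t_0$ with $x_{t_0}\ne0$. Put $q_0=|x_{t_0}|$.
> 2. In epoch $j=0,1,\dots$, run a fresh guarded controller with budget $q_j$, starting at time $t_j$.
> 3. End the epoch at the first time $t_{j+1}$ with $\|(x_{t_j},\dots,x_{t_{j+1}})\|_p>\bar\Gamma q_j$. Put $q_{j+1}=\max\{2q_j,|x_{t_{j+1}}|\}$.

### 6.2 Gain Bounds

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d\ge1$, $a\ge2$, $R\ge1$ and $p\in[1,\infty]$,*

$$\tfrac1{15}\big(d\log a+L\big)\ \le\ \log\gamma_p^*\ \le\ C\big(d\log a+L\big).$$

*Algorithm 3 attains the upper bound.*

**Corollary 1.** *For fixed $d$ and $a$, we have $\gamma_p^*=2^{\Theta(\sqrt{\log R})}$ as $R\to\infty$. Whenever $R\le a^d$, we have $\gamma_p^*=a^{\Theta(d)}$.*

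Thus actuators with an exponentially large condition number cost only a constant factor in the exponent. At $R=a^d$, the earlier bound is $a^{O(d^2)}$. For the gain, unlike the peak, we have not found the exact coefficient of $L$ as $R\to\infty$. Our proofs place it between $1$ and $2\sqrt2$.

## 7 FEWER INPUTS THAN STATES

Algorithm 1 does not need $B$ to be square. We can therefore separate the strength of the actuators from the controllability of the directions in which they act.

**Assumption 1.** We have $m\le d$ and $\|A\|\le a$, and the $m$ singular values of $B$ lie in $[1/R,1]$. For a known integer $\kappa\ge1$ and a known $\nu\ge1$, the orthogonal projector $\Pi$ onto the range of $B$ satisfies

$$\sum_{j=0}^{\kappa-1}A^j\,\Pi\,(A^j)^\top\succeq\nu^{-2}I.$$

**Theorem 5.** *For every $p\in[1,\infty]$, there is a controller whose gain on every plant satisfying Assumption 1 obeys*

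$$\log\gamma_p=O\Big(m\kappa\log a+m\log(m\nu)+\sqrt{m\log a\,\log R}\Big).$$

We do not claim that the dependence on $\kappa$ and $\nu$ is optimal. The proof is in Appendix D.

## A Bounded Disturbance Proofs

In Sections A.1–A.3 we allow any initial state with $|x_0|\le1$. Sections A.1 and A.2 apply to every $m\le d$.

### A.1 Correctness of ESCALATE

**Lemma 1.** *Suppose $\|w\|_\infty\le W$, where $W\ge1$. Then $|(\widehat B_t-B)u|\le W\omega_t(u)$ for all $t$ and $u$. Consequently every probe satisfies $|Bu_t|\le Wc_t$, and if the algorithm stops, then $\|BP-\widehat B_\tau P\|\le W\eta$.*

*Proof.* Let $\Theta=[A\ \ B]$, so that $\|\Theta\|^2\le a^2+1$. Put $y=V_t^{-1}(0,u)$. Since $x_{s+1}=\Theta z_s+w_s$,

$$(\widehat B_t-B)u=-\Theta y+\sum_{s<t}w_s\langle z_s,y\rangle .$$

By the triangle and Cauchy–Schwarz inequalities, the norm of this vector is at most

$$\big(a^2+1+tW^2\big)^{1/2}\Big(|y|^2+\sum_{s<t}\langle z_s,y\rangle^2\Big)^{1/2}\le W\beta_t\|y\|_{V_t}=W\omega_t(u).$$

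Hence $|Bu_t|\le|\widehat B_tu_t|+W\omega_t(u_t)\le Wc_t$.

Since $\omega_\tau$ is a norm, the stopping rule makes $\widehat B_\tau$ injective, so $P$ exists. For every $v$,

$$|(B-\widehat B_\tau)Pv|\le W\omega_\tau(Pv)\le W\eta|\widehat B_\tau Pv|=W\eta|v|.\qquad\blacksquare$$

**Lemma 2.** *Suppose $\|w\|_\infty\le1$. Up to and including the stopping time, $|x_t|\le(t+1)c_t$. Every probe satisfies*

$$|u_t|\le Rc_t,\qquad \det V_{t+1}\ge a^{2t}\det V_t.$$

*Proof.* Lemma 1 gives $|Bu_s|\le c_s$, and hence $|u_s|\le Rc_s$. For $s<t$ we have $a^{t-1-s}(c_s+1)\le2c_t/a\le c_t$. Therefore

$$|x_t|\le a^t+\sum_{s<t}a^{t-1-s}(c_s+1)\le(t+1)c_t .$$

Steps 2 and 3 give $\omega_t(u_t)>\eta(c_t-\omega_t(u_t))$, so $\omega_t(u_t)\ge\eta c_t/2=\beta_ta^t$. By the choice of sign,

$$\|z_t\|_{V_t^{-1}}\ge\|(0,u_t)\|_{V_t^{-1}}\ge a^t.$$

Finally, $\det V_{t+1}=(1+\|z_t\|_{V_t^{-1}}^2)\det V_t$. ∎

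### A.2 Bounding the Number of Probes

**Lemma 3.** *Suppose $\|w\|_\infty\le1$. Then ESCALATE stops at a time*

$$\tau\le22d+\log_a(1/\eta)+\sqrt{2m\log_aR}.$$

*In particular,*

$$\log\big((\tau+1)^2c_\tau\big)\le\sqrt{2m\log a\log R}+O\big(d\log a+\log(1/\eta)+\log\log4R\big).\tag{1}$$

*Proof.* Suppose that $n\ge1$ probes have been made, and put $M=(n+1)^{3/2}c_n$. By Lemma 2, the first $d$ diagonal entries of $V_n$ are at most $M^2$, and the last $m$ are at most $R^2M^2$. Lemma 2 and Hadamard's inequality give

$$a^{n(n-1)}\le\det V_n\le M^{4d}R^{2m}.$$

Since $\beta_n\le a\sqrt{n+1}$ and $n+1\le a^n$, we have $M\le2a(n+1)^2a^n/\eta\le a^{5n}/\eta$. With $h=\log_a(1/\eta)$, it follows that

$$n^2\le21dn+4dh+2m\log_aR.$$

Thus $n\le21d+2\sqrt{dh}+\sqrt{2m\log_aR}$, and $2\sqrt{dh}\le d+h$ gives the bound on $\tau$.

For (1), substitute this bound into $c_\tau=2\beta_\tau a^\tau/\eta$. The logarithms of $\tau+1$ and $\beta_\tau$ are absorbed by the error term. ∎

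### A.3 Peak of STABILIZE

**Lemma 4.** *Let $m=d$ and $\eta=1/(18a\cdot6^d)$. Suppose that $\|BP-I\|\le\eta$ and $\|w\|_\infty\le1$. Then Steps 2–4 of Algorithm 2 are well defined, $|x_i|\le2H_i$ for $0\le i\le d+1$, and*

$$\|\widetilde A-A\|\le\tfrac14,\qquad\|A-BP\widetilde A\|\le\tfrac12.$$

*Proof.* Write $BP=I+E$. If $|x_{i-1}|\le2H_{i-1}$ and $1\le i\le d$, then

$$|x_i-H_iy_i|\le2aH_{i-1}+\eta H_i+1\le H_i/2.$$

By induction, $\bar x_i:=x_i/H_i$ has norm at most $3/2$ and satisfies $\langle\bar x_i,y_i\rangle\ge1/2$. Its distance from the span of $\bar x_1,\dots,\bar x_{i-1}$ is therefore at least $1/2$. Also $|x_{d+1}|\le2aH_d+1\le H_{d+1}$.

The matrix $X=[\bar x_1,\dots,\bar x_d]$ has $|\det X|\ge2^{-d}$, so $\widetilde A$ is well defined. The norm of row $i$ of $X^{-1}$ equals the $(d-1)$-dimensional volume spanned by the other columns of $X$, divided by $|\det X|$. It is thus at most $(3/2)^{d-1}2^d\le3^d$.

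Since $(\widetilde A-A)x_i=Ev_i+w_i$, we have $|(\widetilde A-A)\bar x_i|\le8a\eta+1/H_i\le9a\eta$. Expanding $\widetilde A-A=\big((\widetilde A-A)X\big)X^{-1}$ into $d$ rank-one terms gives

$$\|\widetilde A-A\|\le9a\eta\, d\,3^d\le\tfrac92a\eta\,6^d=\tfrac14.$$

Finally, $\|A-(I+E)\widetilde A\|\le\frac14+\eta(a+\frac14)\le\frac12$. ∎

**Lemma 5.** *There is a number $\bar\Gamma\ge1$, depending only on $d,a,R$, with*

$$\log\bar\Gamma=\sqrt2\,L+O(d\log a+\log\log4R),$$

*for which the following holds. If $(A,B)\in\mathcal S(d,a,R)$, $|x_0|\le1$ and $\|w\|_p\le1$, then under Algorithm 2 the norm $\|x\|_p$, every threshold $c_t$ used, and every $|v_t|$ are at most $\bar\Gamma$.*

*Proof.* We have $\|w\|_\infty\le1$, so Lemmas 1–4 apply. The norms of the states up to time $\tau$ sum to at most $(\tau+1)^2c_\tau$, and $H_0\le(\tau+1)c_\tau$. The norms of the next $d+1$ states sum to $O(H_{d+1})$.

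After that, $|x_{t+1}|\le|x_t|/2+|w_t|$. By Young's convolution inequality, the rest of the trajectory has $\ell_p$ norm $O(H_{d+1})$.

Each command satisfies $|v_t|\le\max\{H_d,(a+1)|x_t|\}$. The claim now follows from (1), because $\log(1/\eta)$ and $\log(H_{d+1}/H_0)$ are $O(d\log a)$. ∎

Theorem 2 is the case $p=\infty$.

### A.4 The Exact Leading Exponent

*Proof of Theorem 3.* The lower bound is Theorem 1. For the upper bound, constants may depend on $d$ and $a$, and $L$ is large. Put $b=\lceil L^{1/3}\rceil$. The symbol $\mathsf E$ denotes a vector of norm at most $2^{O(b)}$, which may change between occurrences.

**Filtered inputs.** The *effect* of an input sequence $\mathbf u=(u_0,\dots,u_{k-1})$ is $\sum_iA^{k-1-i}Bu_i$, its contribution to the state when the sequence ends. For a polynomial $\psi(\lambda)=\sum_{j=0}^d\psi_j\lambda^{d-j}$, let $\psi*\mathbf u$ be the sequence of length $k+d$ with entries $\sum_j\psi_ju_{i-j}$, where missing terms are zero. If $\mathbf u$ has effect $y$, then $\psi*\mathbf u$ has effect $\psi(A)y$.

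**Candidate polynomials.** A *pause* at time $t$ consists of $d$ zero inputs. Put $K=(1+a)^da^d$. A *candidate* is a monic polynomial $\psi$ of degree $d$ with $\sum_j|\psi_j|\le(1+a)^d$, such that

$$\Big|\sum_{j=0}^d\psi_jx_{t+d-j}\Big|\le K$$

for the starting time $t$ of every pause so far.

During a pause, $|x_{t+i}-A^ix_t|\le a^i$. The sum above is therefore within $K$ of $\psi(A)x_t$. By the Cayley–Hamilton theorem, the characteristic polynomial of $A$ is always a candidate. Moreover, every candidate satisfies

$$|\psi(A)x_t|\le2K\quad\text{at the start $t$ of every earlier pause.}\tag{2}$$

We will also use a fact about long division. Dividing a polynomial of degree $O(b)$ with bounded coefficients by a candidate gives a quotient and remainder with coefficients at most $2^{O(b)}$.

**The controller.** Time is divided into blocks. Each block proceeds as follows.

1. Pause. Let $t$ be the starting time of the pause and $f=x_t$. Then choose a candidate $\psi$.

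2. Generate $b$ probes $\mathbf u$ one at a time, and apply $\psi*\mathbf u$. The probes are chosen as in Algorithm 1, with the $\eta$ of Algorithm 2 and three changes.
   - The regression uses only the steps at which a new probe is issued, with the input actually applied. Its index $n$ counts these steps across all blocks.
   - The threshold is $c_n=2\beta_n2^L/\eta$.
   - The sign of the new probe $u$ is chosen so that the actual regressor $z$ has $\|z\|_{V_n^{-1}}\ge\|(0,u)\|_{V_n^{-1}}$. This is possible by the parallelogram law, since $\psi$ is monic.

   As soon as the stopping test is passed, abandon the block and go to Step 2 of Algorithm 2.

3. Let $y$ be the effect of $\mathbf u$. The state is now $f'=A^{b+2d}f+\psi(A)y+\mathsf E$. Let $\sum_{i<d}\rho_i\lambda^i$ be the remainder of $\lambda^{b+2d}$ modulo $\psi$. By (2), the observable vector $r=f'-\sum_{i<d}\rho_ix_{t+i}$ equals $\psi(A)y+\mathsf E$. If $|r|\le2^{b^2}$, end the block.

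4. Otherwise *repair* the block. Pause, apply $\mathbf u$ unfiltered, and pause again. Choose a new candidate $\psi'$. Let $\rho'$ be the remainder modulo $\psi'$ of $\phi(\lambda)=\lambda^{2b+3d}\psi(\lambda)+\lambda^{b+2d}$. Apply $-\rho'*\mathbf u$, which takes $b+d$ steps, and end the block.

Consider the period until the stopping test is passed or $n_0=\lceil L/\log a\rceil+b$ probes have been issued. It contains $O(b^2)$ blocks. The proofs of Lemmas 1 and 2 show that every probe $u$ in this period satisfies

$$|Bu|\le2^{L+O(b)},\qquad |u|\le R\,2^{L+O(b)},$$

and multiplies $\det V_n$ by at least $2^{2L}$.

**A repair erases the trace.** The two pauses of a repair start at $f'$ and at $f''=A^{b+d}f'+y+\mathsf E$. By (2), every later candidate $\psi'$ satisfies

$$\psi'(A)y=\mathsf E.\tag{3}$$

The total effect of the inputs in a repaired block is $(\phi-\rho')(A)y$. Since $\psi'$ divides $\phi-\rho'$, this effect is $\mathsf E$ by (3). Hence every completed block, repaired or not, has total effect at most $2^{b^2+1}$ in norm.

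Adding the contributions of the disturbances, the completed blocks and the current block gives

$$|x_t|\le a^t+2^{b^2+1}a^t+2^{L+O(b)}.\tag{4}$$

**Repairs are rare.** Let $y^{(j)}$ and $\psi^{(j)}$ be the vector $y$ and the initial candidate of the $j$th repaired block. Then $|\psi^{(j)}(A)y^{(j)}|\ge2^{b^2-1}$. For $i<j$, (3) gives $\psi^{(j)}(A)y^{(i)}=\mathsf E$.

Let $e$ be the unit vector along $\psi^{(j)}(A)y^{(j)}$, and put

$$g=\psi^{(j)}(A)^\top e,\qquad Y_j=I+\sum_{i<j}y^{(i)}y^{(i)\top}.$$

Then $\|g\|_{Y_j}\le2^{O(b)}$, and so

$$\|y^{(j)}\|_{Y_j^{-1}}\ge\frac{\langle g,y^{(j)}\rangle}{\|g\|_{Y_j}}\ge2^{b^2-O(b)}.$$

Each repair thus multiplies $\det Y_j$ by at least $2^{2b^2-O(b)}$. Since $|y^{(i)}|\le2^{L+O(b)}$, we always have $\det Y_j\le2^{O(L)}$. There are therefore $O(L/b^2)=O(b)$ repairs.

**Conclusion.** A block takes $b+2d$ steps, and a repair adds $2b+3d$. The period under consideration thus lasts at most $L/\log a+O(b^2)$ steps. By (4), its states have norm at most $2^{L+O(b^2)}$.

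If all $n_0$ probes were issued, Hadamard's inequality would give

$$2^{2Ln_0}\le\det V_{n_0}\le R^{2d}\,2^{O(L)}.$$

Since $d\log R=L^2/\log a$, this means $n_0\le L/\log a+O(1)$, which is false for large $L$. So the stopping test is passed. By Lemmas 1 and 4, the rest of the trajectory increases the bound on the state by only a constant factor. ∎

## B Lower Bound Proofs

**Lemma 6.** *Let $A=aI$, $R\ge2$ and $n\ge1$. Suppose a controller keeps $|x_t|\le H$ for all $t\le n$, for every $B$ with singular values in $[1/R,1]$ and every $w$ with $\|w\|_\infty\le1$. Then*

$$H\ge\tfrac1{13}\min\{a^{n-1},R^{d/n}\}.$$

*Proof.* Taking $w_0=\pm e_1$ shows that $H\ge1$.

**A reference trajectory.** Start with $S_0=\{0\}$. For $t=0,\dots,n-1$, let $u_t$ be the controller's response to the states defined so far. Call $t$ a *jump* if $\operatorname{dist}(u_t,S_t)>R/3$. At a jump, put $S_{t+1}=S_t+\mathbb Ru_t$ and extend the orthonormal basis $g_1,g_2,\dots$ of $S_t$ by one vector. Otherwise put $S_{t+1}=S_t$. Define

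$$x_{t+1}=ax_t+\frac1R\sum_{j\le\dim S_{t+1}}\langle g_j,u_t\rangle e_j+\frac13\mathbf 1\{t=0\}\,e_d.$$

After $n$ steps, complete the $g_j$ to an orthonormal basis of $\mathbb R^d$ and put $Q=\sum_je_jg_j^\top$. The states just defined are the true trajectory for $B=Q/R$ and

$$w_t=\tfrac13\mathbf 1\{t=0\}\,e_d-\tfrac1RQ\,u_t^\perp,$$

where $u_t^\perp$ is the component of $u_t$ orthogonal to $S_{t+1}$. As $|u_t^\perp|\le R/3$, we have $|w_t|\le2/3$.

**Inputs cannot grow quickly.** Let $U_t=I+9\sum_{s<t}u_su_s^\top$. Fix $t<n$ with $u_t\ne0$, and put $\ell=U_t^{-1}u_t/\|u_t\|_{U_t^{-1}}$. Then $\ell^\top U_t\ell=1$, so $|\ell|\le1$ and $|\langle\ell,u_s\rangle|\le1/3$ for $s<t$. The matrix

$$B'=Q\Big(\frac IR+\frac{\ell\ell^\top}{2|\ell|}\Big)$$

has singular values in $[1/R,1]$, and $|(B'-B)u|=|\langle\ell,u\rangle|/2$ for every $u$.

Run the plant $B'$ with disturbances $w'_s=w_s-(B'-B)u_s$ for $s<t$, and $w'_t=w_t$. These have norm at most 1. The states up to time $t$ are unchanged, so the controller again applies $u_t$. The two values of $x_{t+1}$ differ by a vector of norm $\frac12\|u_t\|_{U_t^{-1}}$, and each has norm at most $H$. Hence $\|u_t\|_{U_t^{-1}}\le4H$, and

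$$\det U_n\le(1+144H^2)^n\le(13H)^{2n}.$$

**Two cases.** If there are fewer than $d$ jumps, then $\langle e_d,x_n\rangle=a^{n-1}/3$, so $H\ge a^{n-1}/3$. If there are $d$ jumps, the corresponding inputs span a parallelepiped of volume at least $(R/3)^d$. Then $\det U_n\ge R^{2d}$, so $13H\ge R^{d/n}$. ∎

The next lemma follows the construction of Chen and Hazan (2021).

**Lemma 7.** *For every controller there are a matrix $A$ with $\|A\|=a$ and a unit vector $w_0$ such that, with $B=I$ and $w_t=0$ for $t\ge1$, we have $|x_{d+1}|\ge a^d$.*

*Proof.* Choose $w_0=\pm e_1$ so that $|x_1|\ge1$, and put $y_1=x_1/|x_1|$. Suppose inductively that $y_1,\dots,y_t$ are orthonormal, that $Ay_i=ay_{i+1}$ has been fixed for $i<t$, and that

$$x_t\in\operatorname{span}(y_1,\dots,y_t),\qquad\rho_t:=\langle x_t,y_t\rangle\ge a^{t-1}.$$

Then $x_{t+1}=r_t+\rho_tAy_t$, where $r_t=A(x_t-\rho_ty_t)+u_t$ is already determined.

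If $t<d$, let $y_{t+1}$ be the unit vector along the component of $r_t$ orthogonal to $y_1,\dots,y_t$. If that component is zero, take any unit vector orthogonal to them. Setting $Ay_t=ay_{t+1}$ continues the induction.

If $t=d$, set $Ay_d=\pm ay_1$, with the sign chosen so that $|x_{d+1}|\ge a\rho_d$. The resulting matrix $A/a$ is orthogonal. ∎

*Proof of Theorem 1.* Lemma 7 gives the bounds $a^d$. Now let $R\ge2$, so that $L\ge1$. If $L<\log a$, the remaining bounds are less than 1 and hold trivially.

Otherwise take $n=\lfloor L/\log a\rfloor\le L$. Then $a^{n-1}\ge2^L/a^2$ and $R^{d/n}\ge2^L$, so Lemma 6 gives the bound on $\Gamma^*$.

The states up to time $n$ depend only on $w_0,\dots,w_{n-1}$. If each of these has norm at most 1, their $\ell_p$ norm is at most $n$. A controller with gain $\gamma$ therefore satisfies the hypothesis of Lemma 6 with $H=n\gamma$, which gives the bound on $\gamma_p^*$. ∎

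*Proof of Proposition 1.* Feed the controller the states $x_0=0$ and $x_t=a^{t-1}/2$ for $t\ge1$, and let $u_t$ be its responses. Put

$$R_t=\max\{1,2|u_0|,\dots,2|u_{t-1}|\},\qquad r_t=\sqrt{\log R_t},\qquad \alpha=c\sqrt{\log a}.$$

By assumption, the peak $\Gamma_t$ on the plant $B=1/R_t$ satisfies $\log\Gamma_t\le\alpha r_t+c'$.

On that plant, the disturbances $w_s=\frac12\mathbf 1\{s=0\}-u_s/R_t$ for $s<t$ have magnitude at most 1 and produce the given states up to time $t$. Taking $w_t=0$, we obtain

$$a^{t-1}/2\le\Gamma_t,\qquad |u_t|/R_t\le(1+a)\Gamma_t.$$

With constants independent of $t$, these inequalities imply

$$t\log a\le\alpha r_t+O(1),\qquad r_{t+1}^2\le r_t^2+\alpha r_t+O(1).$$

The first shows that $r_t\to\infty$. The second then gives $r_{t+1}\le r_t+\alpha/2+o(1)$, so $r_t\le(\alpha/2+o(1))t$. Substituting into the first yields $\log a\le\alpha^2/2$, that is, $c\ge\sqrt2$. ∎

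## C Arbitrary Disturbance Proofs

**Lemma 8.** *Algorithm 3 has gain at most $2(a+3)\bar\Gamma^2$.*

*Proof.* We use two properties of the guarded controller with budget 1.

(i) If $|x_0|\le1$ and $\|w\|_p\le1$, then no guard fires and $\|x\|_p\le\bar\Gamma$. This is Lemma 5.

(ii) If $\|w\|_\infty\le W$ with $W\ge1$, then every input satisfies $|Bu_t|\le2W\bar\Gamma$. Indeed, Lemma 1 gives $|Bu_t|\le Wc_t$ for a probe and $|BPv_t|\le(1+W\eta)|v_t|$ afterwards. The guards bound $c_t$ and $|v_t|$ by $\bar\Gamma$.

Now let $w\in\ell_p$ be arbitrary and put $N=\|w\|_p$. If $N=0$, the state stays at zero. Otherwise $q_0=|w_{t_0-1}|\le N$.

Epoch $j$ starts with $|x_{t_j}|\le q_j$. By (i), it can end only if $q_j<N$. In that case, applying (ii) to the rescaled system with $W=N/q_j$ gives $|Bu_t|\le2N\bar\Gamma$ throughout the epoch. The state just before $t_{j+1}$ has norm at most $\bar\Gamma q_j$, so

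$$|x_{t_{j+1}}|\le a\bar\Gamma q_j+2N\bar\Gamma+N\le(a+3)\bar\Gamma N.$$

Every budget is therefore at most $(a+3)\bar\Gamma N$. Budgets at least double, so there are finitely many epochs and $\sum_jq_j\le2(a+3)\bar\Gamma N$.

By the rule that ends an epoch, the states at times in $[t_j,t_{j+1})$ have $\ell_p$ norm at most $\bar\Gamma q_j$. This includes the last epoch, for which $t_{j+1}=\infty$. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 4.* Lemmas 5 and 8 give

$$\log\gamma_p^*\le2\sqrt2\,L+O(d\log a+\log\log4R)=O(d\log a+L).$$

For the lower bound, Theorem 1 gives $\log\gamma_p^*\ge d\log a$. If $R<2$, then $L\le d\log a$ and we are done. If $R\ge2$, use $\log(13L)\le L/2+4$ to obtain

$$\log\gamma_p^*\ge L/2-2\log a-4\ge L/2-6d\log a.$$

Hence $L\le14\log\gamma_p^*$, and $d\log a+L\le15\log\gamma_p^*$. ∎

## D Proof for Fewer Inputs than States

*Proof of Theorem 5.* We first construct a controller for $|x_0|\le1$ and $\|w\|_p\le1$.

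**Calibration.** Run ESCALATE with $\eta=1/2$, and afterwards apply inputs $u=Pv$. By Lemma 1, $B'=BP$ has singular values in $[1/2,3/2]$ and the same range as $B$. Thus $B'B'^\top\succeq\Pi/4$. By Assumption 1, the matrix

$$F=[A^{\kappa-1}B',\dots,AB',B']$$

has $d$th singular value at least $1/(2\nu)$. In particular $d\le m\kappa$. Put $M=4\nu a^\kappa$ and $\delta=1/(8M)$.

**Identification.** We use the impulse experiment of Chen and Hazan (2021). For $i=1,\dots,m$ in turn, let $Y$ be the larger of 1 and the norm of the current state. Apply $v=He_i$, where $H=2a^{2\kappa}Y\sqrt{m\kappa}/\delta$, followed by $2\kappa-1$ zero inputs.

For $0\le j<2\kappa$, the state $j+1$ steps after the impulse is within $2a^{2\kappa}Y$ of $HA^jB'e_i$. Dividing it by $H$ estimates $A^jB'e_i$ to within $\delta/\sqrt{m\kappa}$. These estimates form matrices $\widehat F$ and $\widehat D$ with

$$\|\widehat F-F\|\le\delta,\qquad\|\widehat D-A^\kappa F\|\le\delta.$$

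During one experiment the states have norm at most $2Ha^{2\kappa}$. The $m$ experiments together therefore multiply the bound on the state by $2^{O(m\kappa\log a+m\log(m\nu))}$.

**Feedback.** The pseudoinverse of $\widehat F$ satisfies $\widehat F\widehat F^+=I$ and $\|\widehat F^+\|\le4\nu$. Put $T=\widehat D\widehat F^+$. Then

$$\|T-A^\kappa\|=\|(\widehat D-A^\kappa\widehat F)\widehat F^+\|\le4\nu(1+a^\kappa)\delta\le\tfrac14,$$

$$\|A^\kappa-F\widehat F^+T\|\le\tfrac14+4\nu\delta\cdot2a^\kappa=\tfrac12.$$

Divide the remaining time into blocks of length $\kappa$. In a block that starts at state $x$, apply the $\kappa$ commands stacked in the vector $-\widehat F^+Tx$, whose norm is at most $2M|x|$.

Let $\xi_j$ be the norm of the state at the start of block $j$, and let $\zeta_j$ be the sum of $|w_t|$ over that block. Then

$$\xi_{j+1}\le\xi_j/2+a^\kappa\zeta_j,\qquad\|\zeta\|_p\le\kappa.$$

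Every state within the block has norm at most $a^\kappa(4M\xi_j+\zeta_j)$. By Young's inequality, this phase has $\ell_p$ norm at most $(\kappa M)^{O(1)}(1+\xi_0)$.

**Restarts.** Combining these bounds with Lemma 2 and (1), we find that $\|x\|_p$, all thresholds used and all commands $|v_t|$ are at most a known number $\bar\Gamma$ with

$$\log\bar\Gamma=O\Big(m\kappa\log a+m\log(m\nu)+\sqrt{m\log a\log R}\Big).$$

Add the guards of Section 6.1 with this value of $\bar\Gamma$. Property (i) in the proof of Lemma 8 holds by construction. Property (ii) holds by Lemma 1, because every input after calibration has the form $Pv$. That proof uses nothing else, so the restarted controller has gain at most $2(a+3)\bar\Gamma^2$. ∎
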